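# Heterophily Determines How Much Edge Directionality Can Improve Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks that use edge direction outperform undirected ones on heterophilic benchmarks, but not on homophilic ones. Existing expressivity theorems do not involve the labels and cannot explain this contrast. We determine the largest possible accuracy gain from direction as a function of the homophily $h$. Our setting is the sparse directed block model with any number of classes, arbitrary degree corrections and features, and an arbitrarily small fraction of labelled nodes. If every node has expected degree at least $d\ge1$, the largest gain is $\min\{\sqrt{1-h},\frac{d}{d-1}(1-h)\}$ up to universal constants. As $d\to\infty$ it tends to exactly $1-h$. If every class has homophily at least $h$, the limit is $1-1/\lfloor 1/h\rfloor$, which vanishes precisely when $h>1/2$. The upper bounds compare undirected message passing with *every* estimator that sees the directions. We also show that on heterophilic graphs of bounded expected degree, informative directions on an arbitrarily small fraction of the edges can lift message passing from almost 0% to almost 100% accuracy.

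## 1 Introduction

Message-passing neural networks (MPNNs) are often run on an undirected copy of a directed graph. Rossi et al. [1] showed that this can be costly. Their Dir-GNN treats in-neighbours and out-neighbours separately. It gains 10 to 15 points of average accuracy on *heterophilic* benchmarks, where adjacent nodes usually have different labels, and essentially nothing on *homophilic* ones. They prove that Dir-GNN is strictly more expressive than undirected message passing, but that theorem holds regardless of the labels. They leave open a theory of the advantage specific to heterophily.

There is a tempting explanation. In a block model, an edge inside a class is oriented by a coin flip, so few edges of a homophilic graph have an informative direction. However, a few informative edges can be decisive, because message passing can amplify their signal through a phase transition. A proof has to rule out such amplification for all class structures, degrees and features at once.

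We show that homophily limits this amplification, and we find by how much.

**Contributions.**

- We prove that an undirected MPNN comes within $8\sqrt{1-h}$ of the best accuracy achievable on the directed graph by any method. The gap is $O(1-h)$ when expected degrees are bounded away from one from above. Both rates are optimal (Section 3).
- We compute the largest gain exactly in the limit of large degree, and find a sharp threshold at class-wise homophily $1/2$ (Section 4.1).
- We show that without homophily, scarcity of informative directions puts no limit on the gain (Section 4.2).

## 2 Background

### 2.1 Homophily in Directed Block Models

A *model* consists of:

- a positive probability vector $\pi$ on the classes $\{1,\dots,C\}$;
- a nonnegative $C\times C$ matrix $B$, not necessarily symmetric;
- for each class $a$, a feature distribution and a positive random weight $W_a$ of mean one;
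- a labelling rate $\varepsilon\in(0,1)$.

Features and weights take finitely many values. No constant below depends on their distributions.

Each of $n$ nodes independently draws a class $y_i\sim\pi$. Given its class, it independently draws a feature and a weight $w_i$. Each arc $i\to j$, $i\neq j$, is then present independently with probability $1-\exp(-w_iw_jB_{y_iy_j}/n)$. The learner sees the graph and the features, and sees each label independently with probability $\varepsilon$. The model is fixed and $n\to\infty$.

**Homophily metrics.** Put
$$D_{ab}=\pi_b(B_{ab}+B_{ba}),\qquad d_a=\sum_bD_{ab},\qquad H_{ab}=D_{ab}/d_a,$$
where we assume $d_a>0$. Thus $d_a$ is the mean degree of class $a$, and $H$ is the compatibility matrix [2] of the undirected graph. A neighbour of a class-$a$ node shares its class with probability $h_a=H_{aa}$. The *node homophily* and the *effective homophily* are
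$$h=\sum_a\pi_ah_a,\qquad h^{\rm eff}=\max_{j\ge1}\sum_a\pi_a(H^j)_{aa}.$$
The second is a random-walk version of the quantity introduced in [1]. Since $H$ is reversible, $(H^j)_{aa}\le(H^2)_{aa}$ for $j\geq2$, so the maximum is attained at some $j\le2$.

We write $d$ for the smallest expected degree of a node. This is the minimum of $wd_a$ over classes $a$ and values $w$ of $W_a$.

### 2.2 Message Passing and Accuracy

A layer of an undirected MPNN updates each node by an arbitrary function of its state and of the multiset of its neighbours' states. A Dir-GNN layer receives two multisets, one for each direction. The initial state is the feature together with the label, if observed.

*Accuracy* is the probability of classifying node 1 correctly when its label is hidden. Let $\mathrm{Acc}_U$ and $\mathrm{Acc}_{\rm Dir}$ be the suprema of the limiting accuracy over undirected MPNNs and over Dir-GNNs, of any fixed depth. Let $\mathrm{Opt}_U$ and $\mathrm{Opt}_{\rm Dir}$ be the upper limits of the best accuracy of *any* estimator on the undirected and on the directed graph. All estimators may depend on the model. Define
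$$\Delta^+=\mathrm{Opt}_{\rm Dir}-\mathrm{Acc}_U,\qquad \Delta^-=\mathrm{Acc}_{\rm Dir}-\mathrm{Opt}_U .$$
Both $\mathrm{Acc}_{\rm Dir}-\mathrm{Acc}_U$ and $\mathrm{Opt}_{\rm Dir}-\mathrm{Opt}_U$ lie between $\Delta^-$ and $\Delta^+$. We bound $\Delta^+$ from above and $\Delta^-$ from below, so these bounds apply to all four notions of gain.

## 3 Directionality in Homophilic Graphs

In this section we bound the gain by the homophily alone. All proofs are in the appendices.

**Theorem 3.1.** *Every model satisfies $\Delta^+\le8\sqrt{1-h}$. If $d>1$, then also*
$$\Delta^+\le33\,\frac d{d-1}\,(1-h).$$

The number of classes, their sizes and the labelling rate do not appear. Some classes may be much denser than others, and some may be entirely heterophilic. Since $\mathrm{Opt}_U\le\mathrm{Opt}_{\rm Dir}$, the theorem also bounds the accuracy that message passing loses to computationally unlimited inference.

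**Theorem 3.2.** *For all $h_0\in(0,1)$ and $d_0\ge1$ there is a model with $h\ge h_0$, $d\ge d_0$ and*
$$\Delta^-\ge\frac1{500}\min\Big\{\sqrt{1-h_0},\ \frac{d_0}{d_0-1}(1-h_0)\Big\}.$$
*The second entry is read as infinite when $d_0=1$.*

**Why a square root.** One informative arc can label a whole connected cluster of same-class nodes. Near mean degree one, a fraction of order $\sqrt{1-h}$ of the nodes lie in finite clusters that touch such an arc. Theorem 3.1 says that no other mechanism does better, beyond a constant factor.

**Idea of the proof.** A small component containing a single class has no directional information. In large components we show that an undirected MPNN makes few errors, without using features. Locally such a component is an infinite tree. We delete its finite branches and contract its paths, so that every remaining vertex has at least two children. The classes still form a reversible Markov chain, and a linear statistic tests for each class from arbitrarily few labels. False alarms for a large, dense class could swamp a small, sparse one. We prevent this by running the tests in an order that charges every error to the class whose test caused it.

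**A model is necessary.** Take many disjoint copies of two large cliques, one per class, joined by one arc from the first class to the second. Homophily is close to one. Yet when labels are scarce, direction raises accuracy from about $1/2$ to $1$.

## 4 Directionality in Heterophilic Graphs

### 4.1 The Exact Gain at Large Degree

**Theorem 4.1.** *Every model satisfies $\mathrm{Acc}_U\ge h^{\rm eff}-4d^{-1/3}$. Moreover, fix $h_0\in(0,1)$. As $d_0\to\infty$, the suprema of $\Delta^+$ and of $\Delta^-$ over models with $d\ge d_0$ both tend to*

1. *$1-h_0$, under the constraint $h\ge h_0$, and also under the constraint $h^{\rm eff}\ge h_0$;*
2. *$1-1/\lfloor1/h_0\rfloor$, under the constraint $\min_ah_a\ge h_0$.*

Effective homophily is therefore an accuracy guarantee. The bound is uniform in $\varepsilon$, so it holds even when almost no node has a labelled neighbour.

**Citation example.** The extremal model idealises the Arxiv-Year task discussed in [1]. Classes are years, and two papers are linked with a probability that does not depend on their years. Each link between different years points back in time. The undirected graph says nothing about the year, while the out-degree nearly determines it.

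### 4.2 Amplification of Directional Information

**Theorem 4.2.** *For every $\delta\in(0,1)$ there is $\bar d$ with the following property. For every $\alpha>0$, some model with $h=0$ and all expected degrees at most $\bar d$ orients all but a fraction $\alpha$ of its edges by independent fair coins, and has*
$$\mathrm{Acc}_U\le\delta,\qquad \mathrm{Acc}_{\rm Dir}\ge1-\delta .$$

So $1-h$ in Theorem 3.1 cannot be replaced by the fraction of edges with an informative direction.

## 5 Related Work

**Directed graphs.** Rossi et al. [1] identified the empirical dichotomy that we study. Coste and Stephan [3] give spectral conditions for partial recovery in sparse directed block models, and Aalipur and Qin [4] study exact recovery. We know of no earlier bound in terms of homophily on the optimal accuracy lost by discarding direction.

**Optimality of message passing.** Baranwal et al. [5] describe the optimal local classifier for sparse block models with features. Kanade et al. [6] study local algorithms with few observed labels. Mossel et al. [7] and Chin and Sly [8] attain exactly optimal accuracy in undirected models under large signal-to-noise assumptions. Our guarantee is approximate, but it needs no spectral assumption and is uniform over models.

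**Reconstruction on trees.** Our linear statistics build on the martingales of Kesten and Stigum [9], their use in reconstruction [10], and the flow weights of Evans et al. [11]. The decomposition into surviving lines is classical [12]. What we add is the combination of path contraction with ordered tests, which removes all dependence on the class structure. The square root in Theorem 3.2 is the mean-field magnetisation exponent of percolation [13]. Theorem 4.2 adapts the secret-sharing idea of Mossel [14]. Jumps of accuracy in the labelling rate were predicted by Zhang et al. [15].

## 6 Conclusion

We determined the largest gain from edge direction in block models: up to constants at every homophily and degree, and exactly at large degree. Homophily bounds the gain for every algorithm, while heterophily allows even a very weak directional signal to decide the task.

**Limitations.** The constants in Theorem 3.1 are too large to give numerical predictions for current benchmarks. We determine the worst case over models, not the gain of each model. Our graphs have few short cycles, and each node has a single weight for both directions. The required depth depends on the model, and we do not analyse training.

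## A Reduction to a Random Tree

Define a random tree $\mathcal T$ as follows. Its root $o$ has class $y_o\sim\pi$ and weight distributed as $W_{y_o}$. A vertex of class $a$ and weight $w$ has independent Poisson numbers of out-children and in-children of class $b$, with means $w\pi_bB_{ab}$ and $w\pi_bB_{ba}$. A child of class $b$ has the size-biased weight $W_b^*$, where $\mathbb P(W_b^*=w)=w\,\mathbb P(W_b=w)$. Features and observed labels are drawn as in the graph, and the root's label is hidden.

We use two standard facts. For each $L$, the radius-$L$ neighbourhood of node 1, with all its marks, converges in total variation to the first $L$ generations of $\mathcal T$ [16]. On such a tree, $L$ layers with injective aggregation compute any function of the observed neighbourhood, with directions for Dir-GNN and without them for an undirected MPNN [1, 17].

By martingale convergence, $\mathrm{Acc}_{\rm Dir}$ and $\mathrm{Acc}_U$ are therefore the Bayes accuracies for $y_o$ given the whole observed tree, with and without directions. Any randomised estimator on the whole tree gives a lower bound on the corresponding accuracy.

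Let $E_{\rm fin}$ be the probability that $\mathcal T$ is finite and contains at least two classes. Let
$$E_\infty=\inf_{\hat y}\ \mathbb P(\mathcal T\text{ is infinite},\ \hat y\ne y_o),$$
where $\hat y$ ranges over estimators that do not see directions.

**Lemma A.1.** $\Delta^+\le E_{\rm fin}+E_\infty$.

*Proof.* Fix $M$, and let $U$ be the component of node 1 in the undirected graph. When $|U|\le M$, also give the directed estimator all classes and weights outside $U$. Outside an event of probability $o(1)$, such a component is an oriented tree, and $\frac1n\sum_{j\notin U,\,y_j=b}w_j=\pi_b+o(1)$ for each $b$.

Consider the posterior of the classes and weights in $U$. Each arc contributes a factor $(1+o(1))w_iw_jB_{y_iy_j}/n$. The absent arcs together contribute $(1+o(1))\prod_{i\in U}e^{-w_id_{y_i}}$. The remaining factors are the priors and the likelihoods of features and observed labels. Up to a factor $1+o(1)$, this is the posterior in $\mathcal T$. Letting $n\to\infty$ and then $M\to\infty$ gives
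$$\mathrm{Opt}_{\rm Dir}\le\mathbb P(\mathcal T\text{ infinite})+\mathbb P(\mathcal T\text{ finite},\ \phi=y_o),$$
where $\phi$ is the Bayes estimator on the directed tree.

On a finite tree, an undirected estimator can orient the edges by fair coins and apply $\phi$. Edges inside a class are truly oriented by independent fair coins. So the two orientations can be coupled to agree whenever the tree has a single class, and this estimator loses at most $E_{\rm fin}$. On infinite trees, use estimators that approach $E_\infty$. ∎

## B Learning from Few Labels on Branching Trees

Let $P$ be a stochastic matrix on a finite set of classes, reversible with respect to positive weights $\nu$, and let $0<\zeta<1$. A *$(P,\zeta)$-tree* is generated level by level. Each vertex $v$ independently draws a number $N_v\ge1$ of children, from a law that depends only on its class and level and satisfies $\mathbb E[1/N_v]\le\zeta$. The classes of the children are then drawn independently from $P(y_v,\cdot)$. We observe the tree, and each non-root label independently with probability $\varepsilon>0$.

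Write $\mathbb P_a$ and $\mathbb E_a$ when the root has class $a$. Inner products are taken in $L^2(\nu)$, where $P$ is self-adjoint with spectrum in $[-1,1]$. The indicator of class $b$ is $1_b$.

**Lemma B.1.** *Let $j\ge0$ be an integer, and put*
$$e_j(t)=t^{2j}\min\Big\{1,\frac{\zeta(1-t^2)}{(1-\zeta)t^2}\Big\},$$
*with the minimum equal to $1$ at $t=0$. For each class $b$ there are observable statistics $Z_{b,L}$ such that*
$$\limsup_{L\to\infty}\ \sum_a\nu_a\,\mathbb E_a\big(Z_{b,L}-(P^j)_{ab}\big)^2\le\langle1_b,e_j(P)1_b\rangle .$$

*Proof.* For $t^2>\zeta$ let
$$\eta(t)=\frac{\zeta(1-t^2)}{t^2-\zeta},\qquad c(t)=\frac{t^j}{1+\eta(t)},$$
and set $\eta(t)=c(t)=0$ otherwise. Since $c$ vanishes near zero, $f_k=P^{-k}c(P)1_b$ is well defined, and $Pf_{k+1}=f_k$.

Let $\omega_v$ be the product of $1/N_u$ over the strict ancestors $u$ of $v$. Conditioning one level at a time gives $\mathbb E_a\sum_{|v|=k}\omega_v^2\varphi(y_v)\le\zeta^k(P^k\varphi)(a)$ for every $\varphi\ge0$. Since $\nu$ is stationary,
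$$\sum_a\nu_a\,\mathbb E_a\sum_{|v|=k}\omega_v^2\varphi(y_v)\le\zeta^k\sum_a\nu_a\varphi(a).\tag{1}$$

The sums $M_k=\sum_{|v|=k}\omega_vf_k(y_v)$ form a martingale. The conditional variance of $M_{k+1}-M_k$ is at most $\zeta\sum_{|v|=k}\omega_v^2\varphi(y_v)$, where $\varphi=P(f_{k+1}^2)-f_k^2\ge0$. By (1),
$$\sum_a\nu_a\mathbb E_a(M_L-M_0)^2\le\sum_{k\ge1}\zeta^k\big(\|f_k\|^2-\|f_{k-1}\|^2\big)=\langle1_b,(c^2\eta)(P)1_b\rangle .$$
The equality uses $\sum_{k\ge1}\zeta^kt^{-2k}(1-t^2)=\eta(t)$ for $t^2>\zeta$.

Let $Z_{b,L}$ be the sum of $\varepsilon^{-1}\omega_vf_L(y_v)$ over the labelled vertices at level $L$. Its mean given the tree and all classes is $M_L$. By (1),
$$\sum_a\nu_a\mathbb E_a(Z_{b,L}-M_L)^2\le\varepsilon^{-1}\zeta^L\|f_L\|^2 .$$
This tends to zero, since $f_L$ involves only eigenvalues with $t^2>\zeta$.

Under $\mathbb P_a$, the terms $Z_{b,L}-M_L$, $M_L-M_0$ and $M_0-(P^j)_{ab}$ are orthogonal. The last contributes $\|(c(P)-P^j)1_b\|^2$. The lemma follows from the identity $(c(t)-t^j)^2+c(t)^2\eta(t)=e_j(t)$. ∎

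Lemma B.1 weights errors by $\nu$, which may be very different from the class distribution we care about. The next lemma allows any weights.

**Lemma B.2.** *For weights $m_a\ge0$, let $\mathrm{Err}(m)=\inf_{\hat y}\sum_am_a\mathbb P_a(\hat y\ne a)$.*

1. *If $\zeta=1/2$, then $\mathrm{Err}(m)\le14\sum_am_a(1-P_{aa})$.*
2. *For $j\ge1$, $\mathrm{Err}(m)\le\sum_am_a\big(1-(P^j)_{aa}+3\zeta^{1/3}\big)$.*
3. *If $k\ge1$ is an integer, $\delta>0$ and $P_{aa}\ge\frac1{k+1}+2\delta$ for all $a$, then $\mathrm{Err}(m)\le\sum_am_a(1-1/k+\zeta/\delta^2)$.*

*Proof.* Number the classes so that $m_a/\nu_a$ is nonincreasing. Write $Z_b=Z_{b,L}$. When the root has class $a$, say that test $b$ *fails* if $|Z_b-(P^j)_{ab}|\ge\delta$. Let $F$ be the event that some test $b\le a$ fails. By the ordering, Markov's inequality and Lemma B.1, as $L\to\infty$,
$$\sum_am_a\mathbb P_a(F)\le\sum_b\frac{m_b}{\nu_b}\sum_a\nu_a\mathbb P_a(b\text{ fails})\le\frac1{\delta^2}\sum_b\frac{m_b}{\nu_b}\langle1_b,e_j(P)1_b\rangle+o(1).\tag{2}$$

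*Part 1.* Take $j=0$ and $\delta=1/2$, and output the first $b$ with $Z_b>1/2$. This is correct outside $F$. Considering $t\le1/\sqrt2$ and $t>1/\sqrt2$ separately gives $e_0(t)\le(2+\sqrt2)(1-t)$. Also $\langle1_b,(I-P)1_b\rangle=\nu_b(1-P_{bb})$. Now apply (2) and $4(2+\sqrt2)<14$.

*Part 2.* For $j\ge1$ we have $e_j\le\zeta$, so the right side of (2) is at most $\zeta\delta^{-2}\sum_bm_b+o(1)$. Go through the classes in order, and assign output probability $\max\{Z_b-\delta,0\}$ to class $b$, truncating when the total reaches one. Assign any remainder arbitrarily. Outside $F$, each $b\le a$ requests at most $(P^j)_{ab}$, so no truncation occurs up to class $a$. Class $a$ then receives at least $(P^j)_{aa}-2\delta$. Take $\delta=\zeta^{1/3}$.

*Part 3.* Take $j=1$. Output a uniform choice among the first $k$ classes with $Z_b>\frac1{k+1}+\delta$, or among all such classes if there are fewer. Outside $F$, class $a$ qualifies, and every qualifying $b\le a$ has $P_{ab}>\frac1{k+1}$. At most $k$ classes have this property, so $a$ is chosen with probability at least $1/k$. Bound $\mathbb P_a(F)$ as in Part 2. ∎

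## C Proofs of the Upper Bounds

### C.1 Degree Corrections

For a class $a$, write $W=W_a$ and define, for $s>0$,
$$g_a(s)=\mathbb E[W(1-e^{-sW})],\qquad g^0_a(s)=\mathbb E[1-e^{-sW}],\qquad r_a(s)=1-\frac{s\,g_a'(s)}{g_a(s)} .$$
If $N$ is Poisson with random mean $sW^*$, then $g_a(s)=\mathbb P(N\ge1)$ and $r_a(s)=\mathbb P(N\ge2\mid N\ge1)$. The function $g_a^0$ plays the role of $g_a$ at the root.

**Lemma C.1.** *We have*
$$g_a(s)\ge\frac s{1+s},\qquad g_a^0(s)\le\min\Big\{g_a(s),\frac{2s}{2+s}\Big\},\qquad r_a(s)\ge\frac s{2+s}.$$

*Proof.* We use Jensen's inequality, and the fact that increasing functions of one random variable are nonnegatively correlated.

The first bound follows from $1-e^{-x}\ge x/(1+x)$ and the convexity of $w\mapsto sw^2/(1+sw)$. Correlation gives $g_a^0\le g_a$, and concavity gives $g_a^0(s)\le1-e^{-s}\le2s/(2+s)$.

For a Poisson variable of mean $x$, $\mathbb P(N\ge2\mid N\ge1)=1-x/(e^x-1)\ge x/(2+x)$. Correlation under the law of $W^*$, followed by convexity, gives
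$$r_a(s)\ge\mathbb E\frac{sW^*}{2+sW^*}=\mathbb E\frac{sW^2}{2+sW}\ge\frac s{2+s}.\qquad∎$$

Say that a vertex *survives* if its subtree is infinite. Let $\theta_a$ be the survival probability of a non-root vertex of class $a$, and put $\sigma_a=\sum_bD_{ab}\theta_b$. Poisson thinning gives $\theta_a=g_a(\sigma_a)$, and a root of class $a$ survives with probability $g_a^0(\sigma_a)$. If $d>1$, then
$$\theta_a\ge1-1/d\quad\text{for all }a.\tag{3}$$
Indeed, $d_a\ge d$ and $g_a(d-1)\ge1-1/d$. By induction, the probability of having descendants at any given depth is at least $1-1/d$.

### C.2 Infinite Trees

The *skeleton* of $\mathcal T$ consists of its surviving vertices, and it is determined by the undirected tree. In this subsection we keep only classes with $\theta_a>0$.

Given that a vertex of class $a$ and weight $w$ survives, its number of surviving children is Poisson with mean $w\sigma_a$, conditioned to be positive. Their classes are drawn independently from
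$$R_{ab}=D_{ab}\theta_b/\sigma_a ,$$
which does not depend on $w$. Given these classes, their subtrees are independent and conditioned to survive. The matrix $R$ is reversible with respect to $\kappa_a=\pi_a\theta_a\sigma_a$, because $\pi_aD_{ab}=\pi_bD_{ba}$.

**Lemma C.2.** $\displaystyle E_\infty\le\sum_{a:\theta_a>0}\pi_a\min\Big\{\theta_a,\frac{30(1-h_a)}{\theta_a}\Big\}$.

*Proof.* Call a non-root skeleton vertex a *fork* if it has at least two surviving children. A non-root skeleton vertex of class $a$ is a fork with probability $\rho_a=r_a(\sigma_a)>0$.

From each surviving child of a fork, follow the skeleton down to the first fork, which may be the child itself. Contract these paths. The class transition matrix between consecutive forks is
$$P=\sum_{k\ge0}R\big((I-Q)R\big)^kQ,\qquad Q=\mathrm{diag}(\rho).$$
Each matrix $\mathrm{diag}(\kappa)R((I-Q)R)^k$ is symmetric, so $P$ is reversible with respect to $\nu_a=\kappa_a\rho_a$. The contracted tree below a fork is therefore a $(P,1/2)$-tree.

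Starting from a fork of class $a$, each step taken from class $a$ leaves that class with probability $1-R_{aa}$. The expected number of steps until the path first leaves class $a$ or reaches a fork is at most $1/\rho_a$. Hence
$$1-P_{aa}\le(1-R_{aa})/\rho_a .$$
Put $\beta=d_a-D_{aa}$. Since $\sum_{b\ne a}D_{ab}\theta_b\le\beta$,
$$1-R_{aa}\le\frac{\beta}{D_{aa}\theta_a+\beta}\le\frac{1-h_a}{\theta_a}.$$
Let $m_a=\pi_ag_a^0(\sigma_a)$ be the probability that the root has class $a$ and survives. Lemma C.1 gives $g_a^0(\sigma_a)\le\min\{\theta_a,2\rho_a\}$. Therefore
$$m_a\le\pi_a\theta_a,\qquad m_a(1-P_{aa})\le2\pi_a(1-h_a)/\theta_a.\tag{4}$$

To estimate $y_o$, choose a uniformly random surviving child of the root, and follow the skeleton to the first fork $v$. Given that $y_o=a$ and the root survives, the class of $v$ has law $P(a,\cdot)$. Estimate $y_v$ by Lemma B.2(1), using weight $m_a$ when $15(1-P_{aa})<1$ and weight zero otherwise, and output this estimate.

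For classes of weight zero, bound the error probability by one. For the other classes, an error requires either $y_v\ne a$, or $y_v=a$ together with an error at $v$. Thus
$$E_\infty\le\sum_am_a\min\{1,15(1-P_{aa})\},$$
and (4) completes the proof. ∎

### C.3 Finite Trees

Call a vertex *pure* if its subtree is finite and has a single class. Let $u_a\ge\theta_a$ be the probability that a non-root vertex of class $a$ is not pure.

**Lemma C.3.** $\displaystyle E_{\rm fin}\le\sum_{a:u_a>0}\pi_a\min\Big\{u_a,\frac{3(1-h_a)}{u_a}\Big\}$.

*Proof.* Fix the root class $a$ and drop it from the subscripts of $u$, $g$, $g^0$ and $r$. Put $\lambda=D_{aa}$, $\beta=d_a-\lambda$ and $s=\lambda u+\beta$. Thinning gives $u=g(s)$, and the root is not pure with probability $g^0(s)$. We may assume $u>0$.

Let $u_0$ be the probability that a non-root vertex of class $a$ starts an infinite descending path within its class. Put $s_0=\lambda u_0\le s$, so that $u_0=g(s_0)$. Given the root class, the probability that $\mathcal T$ is finite with at least two classes is at most
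$$z=g^0(s)-g^0(s_0)\le u .$$

Let $\psi(t)=g(t)/t$, with $\psi(0)=\mathbb EW^2$. We have $\lambda\psi(s_0)\le1$. This is an equality if $s_0>0$. If $s_0=0$, the branching process within the class dies out, so its mean $\lambda\mathbb EW^2$ is at most one.

By Lemma C.1, $(\log\psi)'(t)=-r(t)/t\le-1/(2+t)$. Hence $\lambda\psi(s)\le(2+s_0)/(2+s)$. Using $s\ge ud_a$, we get
$$x:=\frac{s-s_0}{2+s}\le1-\lambda\psi(s)=\frac\beta s\le\frac{1-h_a}u .$$
Finally, $(g^0)'(t)=1-g(t)\le1/(1+t)$, so
$$z\le\frac{s-s_0}{1+s_0}\le\frac{2(s-s_0)}{2+s_0}=\frac{2x}{1-x}.$$
This gives $z\le3x$ when $x\le1/3$. Otherwise $z\le1<3x$. ∎

### C.4 Completing the Proofs

*Proof of Theorem 3.1.* Combine Lemmas A.1, C.2 and C.3. Since $\min\{x,y/x\}\le\sqrt y$, Jensen's inequality gives
$$\Delta^+\le(\sqrt{30}+\sqrt3)\sum_a\pi_a\sqrt{1-h_a}\le8\sqrt{1-h}.$$
If $d>1$, use the second entry of each minimum instead, together with $u_a\ge\theta_a\ge1-1/d$. ∎

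*Proof of the upper bounds in Theorem 4.1.* The first claim is trivial for $d<64$, so assume $d\ge64$. By (3), every Poisson mean $w\sigma_a$ is at least $d-1$. In particular, $\mathcal T$ is finite with probability at most $e^{-(d-1)}\le1/d$.

For $N$ Poisson with mean $x$,
$$\mathbb E\Big[\frac{1}N;N\ge1\Big]\le\mathbb E\Big[\frac{2}{N+1};N\ge1\Big]=\frac2x\mathbb P(N\ge2)\le\frac2x\mathbb P(N\ge1).$$
Conditioned on survival of the root, the skeleton is therefore an $(R,\zeta)$-tree with $\zeta=2/(d-1)$. By (3) and $\sigma_a\le d_a$, we have $R_{ab}\ge(1-1/d)H_{ab}$. Hence $(R^j)_{aa}\ge(H^j)_{aa}-j/d$.

Apply Lemma B.2(2) with $m_a=\pi_ag_a^0(\sigma_a)\le\pi_a$ and the best $j\in\{1,2\}$. This gives
$$1-\mathrm{Acc}_U\le1-h^{\rm eff}+\frac3d+3\Big(\frac2{d-1}\Big)^{1/3}\le1-h^{\rm eff}+4d^{-1/3}.$$
Since $\Delta^+\le1-\mathrm{Acc}_U$ and $h\le h^{\rm eff}$, the upper bound in part 1 follows.

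For part 2, let $k=\lfloor1/h_0\rfloor$ and $\delta=\frac13(h_0-\frac1{k+1})>0$. If $d\ge1/\delta$, then $R_{aa}\ge\frac1{k+1}+2\delta$ for all $a$. Lemma B.2(3) gives $\Delta^+\le1-1/k+\zeta/\delta^2+1/d$, which tends to $1-1/k$. ∎

## D Proofs of the Lower Bounds

In this appendix and the next, all weights equal one.

*Proof of the lower bounds in Theorem 4.1.* Take classes $1,\dots,k$, each of mass $(1-p)/k$, and a class $*$ of mass $p$. The feature tells only whether a node is in class $*$. Set $B_{**}=s$, with no other arcs at class $*$. Among the other classes, set $B_{ab}=2s$, $s$ or $0$ according as $a>b$, $a=b$ or $a<b$.

Given the features, the undirected graph is independent of the remaining labels. Hence
$$\mathrm{Opt}_U=p+(1-p)/k=h .$$
The limiting out-degree of class $a$ is Poisson with mean $s(2a-1)(1-p)/k$. As $s\to\infty$, we have $d\to\infty$, and a one-layer Dir-GNN reads the class from the out-degree with probability tending to one. Thus $\Delta^-\to1-h$.

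For part 1, choose $k>1/h_0$ and then $p$ so that $h=h_0$. For part 2, omit class $*$ and take $k=\lfloor1/h_0\rfloor$, so that $h_a=1/k\ge h_0$. ∎

*Proof of Theorem 3.2.* For $d_0\ge2$ the preceding construction suffices, since $\frac{d_0}{d_0-1}\le2$. So let $\lambda=d_0\in[1,2]$ and $\beta=1-h_0$.

Take classes $+$ and $-$, each of mass $(1-p)/2$, and a class $*$ of mass $p$. Again the feature only identifies class $*$. The nonzero entries of $B$ are
$$B_{++}=B_{--}=\frac\lambda{1-p},\qquad B_{+*}=B_{*-}=\frac\beta p .$$
Then $h=(1-p)\lambda/(\lambda+\beta)$. For small $p$ we have $h\ge h_0$ and $d\ge d_0$.

Suppose node 1 is not in class $*$, and let $U$ be its component after deleting that class. All nodes of $U$ have the same sign. Call $U$ *marked* if it has a neighbour in class $*$.

Suppose that $|U|\le M$ and that $U$ contains no observed label. Condition on the undirected graph and on all classes outside $U$. The posterior odds of the two signs are $\exp(O(M|n_+-n_-|/n))$, where $n_\pm$ count the nodes of each sign outside $U$. These odds tend to one in probability. Letting $M\to\infty$ gives
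$$\mathrm{Opt}_U\le1-\tfrac{1-p}2\,\mathbb P(U\text{ is finite and unlabelled}),$$
where the probability refers to the limiting tree.

With directions, any arc between $U$ and class $*$ reveals the sign. An infinite $U$ almost surely contains an observed label. Hence
$$\Delta^-\ge\tfrac{1-p}2\,\mathbb P(U\text{ is finite, unlabelled and marked}).$$

Let $u_0$ be the probability that $U$ is infinite, and $u$ the probability that it is infinite or marked. As $p,\varepsilon\to0$, the right side tends to $z/2$, where $z=u-u_0$. Thinning gives $F(u_0)=0$ and $F(u)=\beta$, where
$$F(x)=-\log(1-x)-\lambda x .$$
The first equation implies $u_0\le\min\{0.8,\,2(\lambda-1)\}$. Since $F'(0)\le0$ and $F''\le25$ on $[0,0.8]$, we get $F'(u_0)\le50(\lambda-1)$.

If $z\le0.1$, then $F''\le100$ on $[u_0,u]$, and Taylor's theorem gives $\beta\le50(\lambda-1)z+50z^2$. Since $\beta\le1$, in every case
$$z\ge\min\Big\{\frac{\sqrt\beta}{10},\frac\beta{100(\lambda-1)}\Big\}.$$
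Thus $z/2\ge\frac1{400}\min\{\sqrt\beta,\frac\lambda{\lambda-1}\beta\}$, and sufficiently small $p$ and $\varepsilon$ prove the theorem. ∎

## E Proof of the Amplification Theorem

We first build a model whose accuracy jumps at a certain labelling rate. We then use a few directions to cross the jump.

*Proof of Theorem 4.2.* Put $\gamma=\delta/4$. The mean degree $\lambda$ and a prime $p$ will be chosen below.

**The base model.** Classes are uniform pairs $(\tau,v)\in\mathbb F_p\times\mathbb F_p^2$, and the feature reveals the *type* $\tau$. Let $\ell_\tau(v)=v_1+\tau v_2$. Any two of these forms determine $v$.

Join classes $(\tau,v)$ and $(\tau',v')$ only if $\tau\ne\tau'$ and $\ell_{\tau'}(v)=\ell_\tau(v')$. Use one common rate for all such pairs and both directions, chosen so that each node has on average $\lambda/(p-1)$ neighbours of each other type. Then $h=0$, and every edge is oriented by a fair coin.

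On a tree truncated at any depth, the likelihood of a vertex's observed subtree, as a function of $v$, is proportional to the indicator of an affine subspace. This follows by induction. For a child of type $\tau'$ with a parent of type $\tau$, there are two cases:

- If $\ell_\tau$ is constant on the child's subspace, the child fixes $\ell_{\tau'}$ at the parent. We call such a child *informative*.
- Otherwise $\ell_\tau$ is uniform on that subspace, and the child imposes no constraint.

So a vertex is informative exactly when it is labelled, or has an informative child of its parent's type, or has informative children of two different types.

Suppose each child is informative with probability $x$, and put $s=\lambda x/(p-1)$. Then the vertex is informative with probability $\varepsilon+(1-\varepsilon)f(x)$, where
$$f(x)=1-e^{-s}\,\mathbb P\big(\mathrm{Bin}(p-2,1-e^{-s})\le1\big).$$
As the depth grows, this probability increases to the least fixed point $x(\varepsilon)$ of the recursion. The root's class is then determined with probability $f_2(x(\varepsilon))$, where
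$$f_2(x)=\mathbb P\big(\mathrm{Bin}(p-1,1-e^{-s})\ge2\big)\le f(x).$$
Otherwise its posterior is uniform on at least $p$ classes.

**The jump.** Choose $\lambda$ large, and then $p>\max\{2\lambda+1,1/\gamma\}$ large, so that $f_2(\gamma)>1-\gamma$. There are two cases:

- If $x(\varepsilon)\ge\gamma$, the accuracy exceeds $1-\gamma$.
- If $x(\varepsilon)<\gamma$, then $f_2(x(\varepsilon))\le f(x(\varepsilon))\le x(\varepsilon)$, so the accuracy is at most $2\gamma$.

The function $x(\varepsilon)$ is nondecreasing and at least $\varepsilon$. Since $f(x)\le x/2+\lambda^2x^2/2$, it tends to zero with $\varepsilon$. Hence $\varepsilon^*=\sup\{\varepsilon:x(\varepsilon)<\gamma\}$ lies in $(0,\gamma]$.

**Adding directions.** Encode $v$ by $J=\lceil2\log_2p\rceil$ bits. Add $J$ auxiliary classes of mass $\gamma/J$ each, identified by their features. Rescale the base model so that its degrees are unchanged. Give every original node on average $\beta$ neighbours in each auxiliary class, whatever its own class. Orient its edges to the $j$-th auxiliary class according to the $j$-th bit of $v$.

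For small $\beta>0$, these edges form at most a fraction $\alpha$ of all edges, and all expected degrees are at most $\bar d=\lambda+1$.

Without directions, the subtrees behind auxiliary children are independent of the parent's class, so they carry no information about it. With directions, each original node reads its own class with probability $\xi=(1-e^{-\beta})^J>0$, independently of the base tree. This raises the labelling rate to $\varepsilon+(1-\varepsilon)\xi$.

Choose $\varepsilon<\varepsilon^*$ such that $\varepsilon+(1-\varepsilon)\xi>\varepsilon^*$. Including the auxiliary nodes, we obtain $\mathrm{Acc}_U\le3\gamma<\delta$ and $\mathrm{Acc}_{\rm Dir}\ge1-\gamma>1-\delta$. ∎
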